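# Learning to Stabilize without a Simulator: The $r\log r$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A drift condition with bounded steps is the standard certificate that a stochastic system on an unbounded state space can be stabilized. Given a simulator, it also suffices for learning a stabilizing controller. We determine when it suffices for a learner that has one trajectory, no simulator and no stabilizing policy to fall back on. Let $H(r)$ be the total log-number of candidate controllers on the first $r$ levels of a known certificate. If $H(r)$ is at most a small multiple of $r\log r$, a simple learner is stable. At a larger multiple of $r\log r$, every learner can be driven to infinity at linear speed. In particular, tabular learning can stabilize one queue but not two. For one queue with $K$ actions and drift $\epsilon$, the buffer needed during learning is $\exp(\Theta(\epsilon^{-1}\log^2K))$, against $O(1/\epsilon)$ for known dynamics. The positive results rest on multiplicative supermartingale certificates that account for the cost of learning.

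## 1 Introduction

Queues, inventories and many other control problems have unbounded state spaces. A reinforcement learning (RL) agent in such a system keeps arriving at states it has never seen. Before it can optimize anything, it must keep the state from diverging.

Shah, Xie and Xu [2] asked whether an online, data-driven policy can guarantee this kind of stability. They showed that it can under a Lyapunov drift condition with bounded increments, provided that the agent may query a simulator before every move. Other guarantees assume a known stabilizing policy [3, 4] or a structured family of models [5, 6]. Pavse et al. [7] point out this reliance on a model or a stable policy. They obtain good empirical results without either, using a Lyapunov function chosen by the user. To our knowledge, it has remained open whether a drift condition guarantees that stability can be learned once the simulator is removed.

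The difficulty is that the cost of exploration feeds back on itself. Mistakes at one level push the system to higher levels, where learning must start again. Adding up regret bounds limits the height reached by the total cost of learning all lower levels. This says nothing once one level costs more than one unit of height, which is already the case for a single queue.

We settle the question for a known certificate, up to a constant factor in the threshold. Our approach adapts an idea from the work of Žikelić, Lechner, Verma, Chatterjee and Henzinger [1] on verifying controllers for known dynamics. They rewrite an additive expected decrease as a multiplicative one, use bounded steps to turn distance into a geometric discount, and multiply guarantees along a sequence of reach-avoid subtasks. We apply these steps to the system and the learner together. In multiplicative form, the cost of learning a level is discounted geometrically by its distance below the highest level reached. This gives a lower bound on the probability of turning back at each new level, and these bounds can be composed.

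**Contributions**

1. We give a learner that is stable whenever $H(r)\le\kappa_0\,r\log r$ for large $r$. The state space may be continuous and of any dimension (Section 4).
2. We show that the order $r\log r$ cannot be improved. In particular, the simulator cannot be removed from the theorem of [2], even for two queues, two actions and a known Lyapunov function (Section 5).
3. We determine the buffer needed to learn in a single queue, up to absolute constants in the exponent (Section 6).

## 2 Related Work

**RL in unbounded state spaces** The algorithm of [2] needs a simulator, but does not need to know the Lyapunov function. RL-QN [3] learns inside a finite set and applies a known stabilizing policy outside it. The method of [4] starts from a stable policy. Regret bounds are known for parametric countable models under ergodicity assumptions [5] and for a structured birth–death family [6]. The recent work [8] characterizes the sample complexity of approaching the best average reward among policies that obey a prescribed drift condition. Our question concerns the trajectory on which the learning takes place.

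**Bandit learning in queues** When unknown service rates do not depend on the state, what is learned at one queue length transfers to all others [9]. The transient cost of learning is then polynomial in $K$ and $1/\epsilon$ [10]. Drift arguments have been combined with adversarial no-regret algorithms in [11, 12]. We allow the good action to change arbitrarily from level to level.

**Limits of feedback** Xie and Guo [13] found a critical Lipschitz constant beyond which feedback cannot stabilize an unknown scalar nonlinear system. Our threshold is in the same spirit, but concerns stochastic systems with bounded steps and finitely many actions.

**Excited random walks** A learner resembles a random walk that is biased on its first visits to each site [14, 15]. Our impossibility proof is inspired by the transience of such walks in dimension two. The crossing counts in Appendix D are a standard tool in that area and go back to [16]. In our setting the bias is chosen by a learner that sees the whole history.

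**Supermartingale certificates and online learning** Besides [1], we use the exponential transformation of a drift condition due to Hajek [17]. Our local learner is EXP4 [18] with fixed-share mixing [19], and Lemma 1 is its usual one-step analysis. The rule in Appendix D resembles the per-arm budgets of [20].

## 3 Preliminaries

We consider a system with a measurable state space $\mathcal X$, actions $[K]=\{1,\dots,K\}$ with $K\ge2$, and an unknown transition kernel $P$. A *learner* chooses $a_t$ from the history $\mathcal F_t=\sigma(X_0,a_0,\dots,X_t)$, possibly at random. It then observes $X_{t+1}\sim P(\cdot\mid X_t,a_t)$. It has no resets and no other access to $P$. Logarithms are natural.

The learner is given an *instance*, which consists of:

- a measurable function $V:\mathcal X\to[0,\infty)$ and a number $\epsilon\in(0,1]$;
- an integer $b\ge1$, defining the *target* $\mathcal T=\{V<b\}$;
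- for each integer $n\ge b$, a finite nonempty set $\Pi_n$ of measurable maps from the *shell* $\mathcal X_n=\{n\le V<n+1\}$ to $[K]$.

Write $\Delta_t=V(X_{t+1})-V(X_t)$, and let $\mu(x,a)$ be the mean of $\Delta_t$ when $a$ is played at $x$.

**Assumptions** A kernel is *admissible* for the instance if it satisfies two conditions.

1. *Bounded steps.* $|\Delta_t|\le1$ almost surely, from every state and under every action.
2. *Expected decrease.* For each $n\ge b$ there is $\pi_n^*\in\Pi_n$ with $\mu(x,\pi^*_n(x))\le-\epsilon$ for all $x\in\mathcal X_n$.

Thus the learner knows which quantity should decrease, but not which actions decrease it. We measure its uncertainty by
$$H(r)=\sum_{b\le n\le r}\log|\Pi_n| .$$

**Examples** In a *tabular* instance the shells are finite and $\Pi_n$ contains all maps, so $H(r)=\log K\sum_{b\le n\le r}|\mathcal X_n|$. If $\mu(\cdot,a)$ is $L$-Lipschitz in some metric, one can divide each shell into cells of diameter $\epsilon/(2L)$ and use the maps that are constant on cells, at the price of halving $\epsilon$. This gives $H(r)=O(r)$ on $\mathbb R^d$ with $V(x)=\|x\|$ when the drift is Lipschitz in the polar coordinates $(\|x\|,x/\|x\|)$.

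**Definition 1 (Stability).** Let $\tau_t=\inf\{k\ge0:X_{t+k}\in\mathcal T\}$. A learner is *stable* for $P$ if, from every initial state:

1. $\sup_t\mathbb P[V(X_t)\ge r]\to0$ as $r\to\infty$;
2. for every $v$, the quantity $\mathbb E[\tau_t\mid\mathcal F_t]$ is bounded on $\{V(X_t)\le v\}$, uniformly in $t$.

When $V$ has bounded sublevel sets, this implies stability in the sense of [2].

**Problem statement** An instance is *learnable* if a single learner is stable for all admissible kernels. We ask how fast $H$ can grow before learnability fails.

## 4 Multiplicative Certificates for a Learning Controller

Our learner runs a separate bandit algorithm in each shell.

**Algorithm 1.** Set $\alpha=\epsilon/16$, $\eta=\epsilon/(16K)$ and $\beta=\epsilon\eta/16$. Initialize $w_n$ to the uniform distribution on $\Pi_n$. If $X_t\in\mathcal T$, play any action. If $X_t\in\mathcal X_n$, do the following.

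1. Let $q(a)=\sum_{\pi:\pi(X_t)=a}w_n(\pi)$, and draw $a_t$ from $\tilde q=(1-\alpha)q+\alpha/K$.
2. Observe $\Delta_t$ and set $\hat z(\pi)=\dfrac{1+\Delta_t}{2}\cdot\dfrac{\mathbb I(\pi(X_t)=a_t)}{\tilde q(a_t)}$.
3. Update
$$w_n(\pi)\leftarrow(1-\beta)\frac{w_n(\pi)e^{-\eta\hat z(\pi)}}{\sum_{\pi'}w_n(\pi')e^{-\eta\hat z(\pi')}}+\frac{\beta}{|\Pi_n|}.$$

**Additive decrease** Under this learner, $V$ need not decrease in expectation. It does once we add a potential that measures what remains to be learned. Using the weights at time $t$, define
$$\Phi_n(t)=\frac2\eta\log\frac1{w_n(\pi_n^*)},\qquad \varphi_n=\frac2\eta\log\frac{|\Pi_n|}{\beta},\qquad p=\frac{\epsilon^2}{32K}.$$

**Lemma 1** (Proof in Appendix A). *We always have $0\le\Phi_n(t)\le\varphi_n$. On the event $X_t\in\mathcal X_n$,*
$$\mathbb E[\Delta_t+\Phi_n(t+1)-\Phi_n(t)\mid\mathcal F_t]\le-\epsilon/2,\qquad \mathbb P[\Delta_t\le-\epsilon/2\mid\mathcal F_t]\ge p .$$

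The additive certificate $V+\sum_n\Phi_n$ does not prove stability. Every $\varphi_n$ exceeds $1$, so the potential stored below level $r$ may pay for the entire climb to $r$.

**Multiplicative decrease** Let $\theta=\epsilon/10$. For each level $r$ we use instead the certificate
$$W_t=e^{\theta V(X_t)}+\theta\sum_{b\le n<r}e^{\theta n}\Phi_n(t). \tag{1}$$
Relative to $e^{\theta r}$, the lower shells now contribute only through the discounted sum
$$D_r=\sum_{b\le n<r}e^{-\theta(r-n)}\varphi_n .$$
This yields one reach-avoid guarantee per level, valid whatever the current weights are.

**Lemma 2** (Proof in Appendix A). *Suppose that the state lies in $\mathcal X_r$ at some stopping time. Given the history, the probability of reaching $\mathcal T$ before $\mathcal X_{r+1}$ is at least*
$$\nu_r=p^{\,80/\epsilon^2+4D_r/\epsilon}.$$

**Composing the levels** To diverge, a trajectory must fail all of these subtasks from some level on. This has probability zero if $\sum_r\nu_r=\infty$, which allows $D_r$ to grow like a small multiple of $\log r$.

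**Theorem 1** (Proof in Appendix B). *Let*
$$\kappa_0=\frac{\epsilon^3}{5120\,K\log(32K/\epsilon^2)},$$
*and suppose that $H(r)\le\kappa_0\,r\log r$ for all large $r$. Then Algorithm 1 is stable for every admissible kernel. More precisely, for every $v$ there is $C_v$, depending only on $v$ and the instance, such that*
$$\mathbb P[\tau_t>k\mid\mathcal F_t]\le C_ve^{-k^{1/4}}\quad\text{on }\{V(X_t)\le v\},$$
*and $\sup_t\mathbb P[V(X_t)\ge r]\le C_ve^{-r^{1/5}}$ whenever $V(X_0)\le v$.*

In particular, all moments of $V(X_t)$ are bounded uniformly in time.

## 5 Impossibility above the Threshold

We now show that logarithmically many states per level are enough to defeat every learner.

**Theorem 2** (Proof in Appendix C). *Let $\epsilon\le1/2$ and $b=1$. Suppose that $V$ maps $\mathcal X$ onto $\mathbb N_0$, and that its level sets have finite sizes $s_n$ with $s_n\ge64\log n$ for all large $n$. Suppose that $\Pi_n$ contains all maps $\mathcal X_n\to\{1,2\}$. Then for every learner and initial state there is an admissible kernel under which*
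$$\liminf_{t\to\infty}V(X_t)/t\ge1/8\quad\text{almost surely.}$$
*For $\mathcal X=\mathbb N_0^2$ and $V(x)=x_1+x_2$, the kernel can be chosen so that each coordinate changes by at most $3$ per step.*

The construction cycles through the states of a level, so that the learner has drifted upward before it can revisit a state. The system contains no traps: the good policy reaches the target from every $x$ in expected time at most $2V(x)$.

To compare with [2], give reward $1$ to the good actions and $0$ to the others. The good policy is then optimal with action gap $1$, so the two-queue system meets the assumptions of [2, Theorem 1] and can be stabilized with a simulator. Our proof allows the learner to observe these rewards.

**Corollary 1.** *Fix $K\ge2$ and $\epsilon\le1/2$.*

1. *Every instance with $\limsup_r H(r)/(r\log r)<\kappa_0$ is learnable. Some instance with $\limsup_r H(r)/(r\log r)<45$ is not.*
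2. *Consider a tabular instance with $b=1$ and $V$ onto $\mathbb N_0$. It is learnable if $s_n=o(\log n)$, and it is not learnable if $s_n\ge64\log n$ for all large $n$.*
3. *The tabular instance on $\mathbb N_0^d$ with $V(x)=\|x\|_1$ and $b=1$ is learnable if and only if $d=1$.*

*Proof.* Apply Theorems 1 and 2. For the negative part of the first claim, take $s_n=\lceil64\log n\rceil$ for $n\ge2$ and $\Pi_n=\{1,2\}^{\mathcal X_n}$, and note that $64\log2<45$. ∎

**Remark 1 (Why we count shell by shell).** For a class of global policies, one might replace $H(r)$ by the log-number of their restrictions to $\{V\le r\}$. Theorem 1 would then be false. At the end of Appendix C we give a class that is not learnable although this quantity is $O(r)$. So Theorem 1 cannot follow from a regret bound that depends only on the size of the global class.

## 6 The Cost of Learning in a Single Queue

Let $\mathcal Q(K,\epsilon)$ be the set of kernels on $\mathbb N_0$ with steps in $\{-1,0,1\}$ in which every $x\ge1$ has an action of drift at most $-\epsilon$. Consider the reach-avoid task of starting at $n$ and reaching $0$ before $n+h$. Let $h^*(K,\epsilon)$ be the least integer $h\ge1$ such that, for every $n\geq 1$, some learner succeeds with probability at least $1/2$ under every kernel in $\mathcal Q(K,\epsilon)$.

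If the kernel is known, $h=\lceil1/\epsilon\rceil$ suffices. Indeed, Hoeffding's lemma makes $e^{2\epsilon X_t}$ a supermartingale under the good actions, so the failure probability is at most $e^{-2\epsilon h}$.

**Theorem 3** (Proof in Appendices D and E). *There are absolute constants $c,C>0$ such that, for all $K\ge2$ and $\epsilon\le1/10$,*
$$c\exp\Big(\frac{c\log^2K}{\epsilon}\Big)\le h^*(K,\epsilon)\le\exp\Big(\frac{C\log^2K}{\epsilon}\Big).$$

The required buffer is therefore bounded independently of the initial backlog. However, it is exponential in $1/\epsilon$ already for two actions, and it is superpolynomial in $K$ for fixed $\epsilon$.

## 7 Concluding Remarks

A drift condition alone does not make stability learnable from one trajectory. With a known certificate, the boundary lies at $H(r)\asymp r\log r$. Several questions remain. We have not determined the critical constant between $\kappa_0$ and $45$. Our positive results concern stability and make no claim about regret. They also use knowledge of $V$ and $\epsilon$. The lower bounds continue to hold when $V$ is unknown, but we do not know whether the threshold is then smaller.

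# Appendix

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The weights always lie in $[\beta/|\Pi_n|,1]$, which gives the range of $\Phi_n$.

Fix $X_t=x\in\mathcal X_n$, and abbreviate $w=w_n$, $\pi^*=\pi_n^*$ and $\mu(a)=\mu(x,a)$. Let $Z=\sum_\pi w(\pi)e^{-\eta\hat z(\pi)}$. The new weight of $\pi^*$ is at least $(1-\beta)w(\pi^*)e^{-\eta\hat z(\pi^*)}/Z$. We use $-\log(1-\beta)\le2\beta$, $\log Z\le Z-1$, and $e^{-u}\le1-u+u^2/2$ for $u\ge0$. These give
$$\Phi_n(t+1)-\Phi_n(t)\le\frac{4\beta}\eta+2\hat z(\pi^*)-2\sum_\pi w(\pi)\hat z(\pi)+\eta\sum_\pi w(\pi)\hat z(\pi)^2 .$$
Conditionally on $\mathcal F_t$, we have $\mathbb E[2\hat z(\pi)]=1+\mu(\pi(x))$, and
$$\mathbb E\Big[\sum_\pi w(\pi)\hat z(\pi)^2\Big]\le\sum_a\frac{q(a)}{\tilde q(a)}\le2K,\qquad \mathbb E[\Delta_t]\le\sum_aq(a)\mu(a)+2\alpha .$$
On adding, the terms $\sum_aq(a)\mu(a)$ cancel. The expected change of $V+\Phi_n$ is therefore at most
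$$\mu(\pi^*(x))+4\beta/\eta+2\eta K+2\alpha\le-\epsilon+\epsilon/4+\epsilon/8+\epsilon/8=-\epsilon/2 .$$

The action $\pi^*(x)$ is played with probability at least $\alpha/K$. Let $u$ be the probability that it yields $\Delta_t\le-\epsilon/2$. Then $-\epsilon\ge\mu(\pi^*(x))\ge-u-\epsilon/2$, so $u\ge\epsilon/2$. The last claim follows because $\alpha\epsilon/(2K)=p$. ∎

*Proof of Lemma 2.* Let $U_t=e^{\theta V(X_t)}$, $\ell_t=\Delta_t+\epsilon/2$ and $\gamma=1-\theta\epsilon/4$. We claim that whenever $X_t\in\mathcal X_n$,
$$U_{t+1}\le\gamma U_t+\theta e^{\theta n}\ell_t. \tag{2}$$
Indeed, $e^{\theta\Delta_t}\le1+\theta\Delta_t+\theta^2=1-\theta\epsilon/2+\theta^2+\theta\ell_t$. Also $0\le U_t-e^{\theta n}\le\theta U_t$ and $|\ell_t|\le3/2$, so $\theta U_t\ell_t\le\theta e^{\theta n}\ell_t+\frac32\theta^2U_t$. Since $\frac52\theta^2=\theta\epsilon/4$, inequality (2) follows.

Condition on the history up to the stopping time, and call that time $0$. Define a new law $\mathbb Q$ for the future as follows. At each step from $\mathcal X_r$, draw $(a_t,X_{t+1})$ from its conditional law given $\mathcal F_t$ and the event $\Delta_t\le-\epsilon/2$. Leave all other steps unchanged. By the bounded step condition, the trajectory never enters $\mathcal X_{r+1}$ or a higher shell under $\mathbb Q$.

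Let $\tau$ be the hitting time of $\mathcal T$, and let $W_t$ be as in (1). On $\{t<\tau\}$ we have
$$\mathbb E_{\mathbb Q}[W_{t+1}\mid\mathcal F_t]\le W_t-(1-\gamma)U_t .$$
For a step from $\mathcal X_n$ with $n<r$, this follows from (2) and Lemma 1, since only $\Phi_n$ changes. For a step from $\mathcal X_r$, it follows from (2), since $\ell_t\le0$ and no potential in (1) changes.

As $W_t\ge0$, summing gives
$$(1-\gamma)\,\mathbb E_{\mathbb Q}\sum_{t<\tau}U_t\le W_0\le e^{\theta r}(2+\theta D_r).$$
Since $U_t\ge1$, the time $\tau$ is finite $\mathbb Q$-almost surely. Let $M$ be the number of steps from $\mathcal X_r$ before $\tau$. Each of them has $U_t\ge e^{\theta r}$, so
$$\mathbb E_{\mathbb Q}M\le\frac{2+\theta D_r}{1-\gamma}=\frac{80}{\epsilon^2}+\frac{4D_r}{\epsilon}.$$
By Lemma 1, each event on which we conditioned has conditional probability at least $p$. So on paths stopped at a finite $\tau$, the density of $\mathbb Q$ with respect to $\mathbb P$ is at most $p^{-M}$. By Jensen's inequality,
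$$\mathbb P[\text{reach }\mathcal T\text{ before }\mathcal X_{r+1}]\ge\mathbb E_{\mathbb Q}[p^M]\ge p^{\mathbb E_{\mathbb Q}M}\ge\nu_r .\qquad∎$$

## B Proof of Theorem 1

Constants in this proof depend only on the instance. Condition on $\mathcal F_t$ with $V(X_t)\le v$, and let $R>\max(v,b)$ be a large integer.

**Height of an excursion** Since $\sum_{j\ge1}e^{-\theta j}\le1/\theta$,
$$\frac1R\sum_{r=R}^{2R-1}D_r\le\frac1{\theta R}\sum_{b\le n<2R}\varphi_n\le\frac{320K}{\epsilon^2}\Big(2\kappa_0\log(2R)+2\log\frac1\beta\Big).$$
By convexity of $u\mapsto p^u$ and the choice of $\kappa_0$,
$$\sum_{r=R}^{2R-1}\nu_r\ge c_1R\,(2R)^{-2560K\kappa_0\log(1/p)/\epsilon^3}\ge c_2\sqrt R .$$
A trajectory cannot skip a shell. To reach $\mathcal X_{2R}$ before $\mathcal T$, it must fail the subtask of Lemma 2 after its first entry into each of $\mathcal X_R,\dots,\mathcal X_{2R-1}$. Conditioning at these entry times in turn, we see that this has probability at most
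$$\prod_{r=R}^{2R-1}(1-\nu_r)\le e^{-c_2\sqrt R}.$$

**Duration of an excursion** While $b\le V<2R$, the process $V+\sum_{b\le n<2R}\Phi_n$ is nonnegative and at most $O(R\log R)$. By Lemma 1, it decreases by at least $\epsilon/2$ per step in expectation. So the expected time to leave this region is $O(R\log R)$ after any history. Applying Markov's inequality to consecutive time blocks, the probability of staying for $k$ steps is at most $2e^{-c_3k/(R\log R)}$. Hence
$$\mathbb P[\tau_t>k\mid\mathcal F_t]\le e^{-c_2\sqrt R}+2e^{-c_3k/(R\log R)} .$$
Taking $R=\lceil k^{3/5}\rceil$ proves the first bound for large $k$. Small $k$ are covered by enlarging $C_v$.

**Uniformity in time** We may assume $v\ge b+1$. Suppose that $V(X_0)\le v$ and $V(X_t)\ge r>v$. Let $s$ be the time just after the last visit to $\mathcal T$ before $t$, or $s=0$ if there was no such visit. Then $V(X_s)\le v$, $\tau_s>t-s$ and $t-s\ge r-v$. A union bound over $s$ gives
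$$\mathbb P[V(X_t)\ge r]\le\sum_{k\ge r-v}C_ve^{-k^{1/4}}.$$
This proves the second bound, again after enlarging $C_v$. Both parts of Definition 1 follow. ∎

## C Proof of Theorem 2

**Successor maps** For each state $x$ at level $n$ and each $n'=n\pm1\ge0$, we choose a state $\mathrm{next}(x,n')$ at level $n'$. We need the following property of the paths that use these moves.

> (P) For all large $y$, every closed path of positive length that stays at levels $\ge y$ has length at least $64\log y$.

In the general case, label the states at level $n$ by $0,\dots,s_n-1$. From label $j$, move to label $j+1$ if $j+1<s_{n'}$, and reset to label $0$ otherwise. A closed path contains a reset. When the path is repeated periodically, consecutive resets are at least $s_{n'}$ steps apart, where $n'$ is the level of the later reset. This gives (P).

On $\mathbb N_0^2$, let $j=x_2$ and move to $(n'-j',j')$, where $j'$ is defined by three rules.

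1. If $j$ is odd, then $j'=\max(j-2,0)$.
2. If $j$ is even and $j+2\le n'$, then $j'=j+2$.
3. Otherwise, $j'$ is the largest odd number at most $n'$, or $0$ if $n'=0$.

Under rule 3 we have $n'-1\le j\le n'+1$. Thus $|j'-j|\le2$ in all cases, and each coordinate changes by at most $3$. Rules 1 and 2 alone produce no closed path. After rule 3 is used at a level $\ge y$, the coordinate $j$ is odd and at least $y-1$. It must descend to $0$ before it is even again, which takes at least $(y-1)/2$ steps. This gives (P).

**A random kernel** Treat actions $3,\dots,K$ as copies of action $2$. For each state $x$ at a level $n\ge1$, draw a good action $g(x)\in\{1,2\}$ uniformly and independently. The good action gives $n'=n-1$ with probability $3/4$ and $n'=n+1$ otherwise. The other action gives $n'=n+1$. At level $0$, all actions count as good and give $n'=1$. The next state is $\mathrm{next}(x,n')$. Every kernel of this form is admissible.

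We work under the joint law of $g$ and the trajectory. We also let $\mathcal F_t$ contain $g(X_0),\dots,g(X_{t-1})$, and allow the learner to use this information. Call $X_t$ *fresh* if it has positive level and has not been visited before. At a fresh state, $g(X_t)$ is uniform given $\mathcal F_t$ and $a_t$. So the level decreases with probability exactly $3/8$.

**Escape from a new record** For an integer $R>V(X_0)$, let $T_R$ be the first time at level $R$. It is almost surely finite, since every step goes up with probability at least $1/4$. The state $X_{T_R}$ is fresh.

Given $\mathcal F_{T_R}$, we can therefore couple the trajectory with a $\pm1$ random walk $Z$ that starts at $R$ and has drift $1/4$. Under this coupling, $V(X_{T_R+s})=Z_s$ up to and including the first $s$ at which the state is not fresh. Consider the events
$$E_1=\{Z_s\ge R+s/8\text{ for all }s\ge0\},$$
$$E_2=\{Z_{s+u}\ne Z_s\text{ for all }s\ge0\text{ and }u\ge64\log(R+s/8)\}.$$
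The walk $Z_s-s/8$ has positive drift, so $\mathbb P[E_1]=c_4>0$, independently of $R$. By Hoeffding's inequality, $\mathbb P[Z_{s+u}=Z_s]\le e^{-u/32}$. Hence
$$\mathbb P[E_2^c]\le33\sum_{s\ge0}(R+s/8)^{-2}\longrightarrow0\qquad(R\to\infty).$$

For large $R$, we claim that on $E_1\cap E_2$ all states from time $T_R$ on are fresh. Otherwise, consider the first one that is not. Its level is at least $R$ by $E_1$, so it was not visited before $T_R$. It therefore closes a path that began at some time $T_R+s$ and stayed at levels $\ge R+s/8$. By (P), this contradicts $E_2$.

Let $E=\{\liminf_tV(X_t)/t\ge1/8\}$. We have shown that $\mathbb P[E\mid\mathcal F_{T_R}]\ge c_4/2$ for all large $R$. Since $T_R\ge R-V(X_0)$, these $\sigma$-algebras together determine the whole trajectory. By Lévy's zero–one law, the conditional probabilities converge to $\mathbb I(E)$, so $\mathbb P[E]=1$. By Fubini's theorem, $E$ has probability $1$ for almost every $g$. ∎

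**The class in Remark 1** Use the general construction with $s_n=8n+1$, but let the good action depend only on the label $j$. The corresponding policies have at most $2^{8r+1}$ restrictions to $\{V\le r\}$. Start at level $1$ with label $0$. As long as $V(X_t)\ge1+t/8$, the label equals $t$, so its good action has not been used before. The level is then a random walk with drift $1/4$, and the inequality holds forever with probability $c_4$. Hence every learner is unstable for some kernel in this class.

## D Proof of the Upper Bound in Theorem 3

**The learner** At each $x\ge1$, choose a preferred action uniformly at random. Give it score $0$, and give the other actions score $1/\epsilon$. On each visit to $x$, play an action of least score, breaking ties by index. Add the *loss* $X_{t+1}-X_t+\epsilon/2$ to the score of that action.

For each pair $(x,a)$, sample in advance the i.i.d. sequence of increments that it will produce. The *data* of $x$ consist of these sequences and the preferred action. The data are independent across states, and they determine the losses on successive visits to $x$. Let $C_x\ge0$ be the supremum of the partial sums of these losses.

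Fix an action $a_x^*$ of drift at most $-\epsilon$. Let $G_x\ge0$ be the supremum of the partial sums of the losses along its own sequence. By Hoeffding's lemma, each such loss $\ell$ satisfies $\mathbb Ee^{\epsilon\ell}\le1$. The maximal inequality for nonnegative supermartingales gives $\mathbb P[G_x\ge u]\le e^{-\epsilon u}$.

The score of $a^*_x$ never exceeds $G_x+1/\epsilon$, so no action is played while its score is higher than that. Therefore
$$C_x\le K(G_x+1/\epsilon+2),\qquad \mathbb EC_x\le3K/\epsilon .$$

Call $x$ *lucky* if it prefers $a_x^*$ and $G_x<1/\epsilon$. At a lucky state only $a_x^*$ is played, and $C_x\le1/\epsilon$. Call $x$ *$j$-strong* if it is lucky and some initial segment of the sequence of $a_x^*$ has at least $j^2+2j$ entries $-1$ and fewer than $j^2$ entries $+1$.

A nonzero entry of that sequence equals $-1$ with probability at least $1/2$. So the condition on the initial segment has probability at least
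$$\mathbb P\big[\mathrm{Bin}(2j^2+2j-1,\tfrac12)\ge j^2+2j\big].$$
This is positive for each $j\ge1$ and has a positive limit by the central limit theorem. That condition and the event $\{G_x<1/\epsilon\}$ are both decreasing in the independent entries, so they are positively correlated by Harris's inequality. Thus $x$ is $j$-strong with probability at least $c_5/K$, for an absolute constant $c_5\in(0,1)$.

**Crossing counts** Suppose that the trajectory reaches some $y>n$ before $0$, and stop it there. For $0\le x<y$, let $u_x$ and $d_x$ count the upward and downward steps from $x$. Then $u_0=0$, $u_{y-1}=1$, and
$$u_{x-1}=d_x+\mathbb I(x>n)\qquad(1\le x<y). \tag{3}$$
The total loss at $x$ is at least $(1+\epsilon/2)u_x-d_x$ and at most $C_x$. With $\lambda=(1+\epsilon/2)^{-1}$, this gives the multiplicative recursion $u_x\le\lambda(u_{x-1}+C_x)$. Hence
$$u_r\le B_r:=\sum_{x=1}^r\lambda^{r-x+1}C_x\qquad(r<y). \tag{4}$$
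Since $\sum_{i\ge1}\lambda^i=2/\epsilon$, we have $\mathbb EB_r\le6K/\epsilon^2$.

**Blocks that cannot be crossed** Let $L_1=\lceil(3/\epsilon)\log(96K)\rceil$, $L_2=\lceil2/\epsilon\rceil$ and $L=L_1+L_2$. For $r\ge n$, set $y=r+L+1$. Call the block $\{r+1,\dots,r+L\}$ *good* if its first $L_1$ states are lucky and $y-j$ is $j$-strong for $1\le j\le L_2$.

Suppose that the block is good and that $B_r\le96K/\epsilon^2$. Since $\lambda^{L_1}\le1/(96K)$,
$$B_{r+L_1}\le\lambda^{L_1}B_r+2/\epsilon^2\le3/\epsilon^2 .$$
If $y$ were reached before $0$, then (3) and induction would give $u_{y-j}\ge j^2$ for all $j\le L_2+1$. Indeed, $u_{y-j}\ge j^2$ forces $d_{y-j}\ge j^2+2j$, and hence $u_{y-j-1}\ge(j+1)^2$. In particular $u_{r+L_1}>4/\epsilon^2$, which contradicts (4). So $y$ is not reached before $0$.

Now let $\xi=(c_5/K)^L$, $J=\lceil6/\xi\rceil$ and $r_i=n+iL$ for $0\le i<J$. Call $i$ *eligible* if $B_{r_i}\le96K/\epsilon^2$. Each $i$ is ineligible with probability at most $1/16$. So at least $J/2$ indices are eligible with probability at least $7/8$.

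The data of the states up to $r_i$ determine whether $i$ is eligible and which earlier blocks are good. Independently of these data, block $i$ is good with probability at least $\xi$. The probability that at least $J/2$ indices are eligible and none of their blocks is good is therefore at most $(1-\xi)^{J/2}\le e^{-3}$.

Take $h=JL+1$. With probability more than $1/2$, the state $n+h$ is not reached before $0$. The trajectory leaves $(0,n+h)$ almost surely, because $X_t-n+\epsilon t/2\le\sum_{1\le x<n+h}C_x$ until it does. Finally, $\log h=O(\epsilon^{-1}\log^2K)$. ∎

## E Proof of the Lower Bound in Theorem 3

Let $\Lambda=\epsilon^{-1}\log^2K$. Since $h^*\ge1$, we may assume that $\Lambda$ exceeds a large absolute constant. Note that $K^{1/4}/\epsilon=\Omega(\Lambda)$. Define
$$\rho=\frac{1+\epsilon}{1-\epsilon},\qquad k=\frac{\log K}{8\log\rho},\qquad T=\Big\lfloor\frac{\sqrt K}{416^2\epsilon^2}\Big\rfloor\ge1,\qquad \delta=\frac{K^{-1/4}}{16}.$$
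We have $2\epsilon\le\log\rho\le2.1\epsilon$. Take $n=1+\lceil\epsilon^{-1}\log(16K^{1/4}T)\rceil$, so that $n=O(\Lambda^2)$. Let $m=n+h$, and stop the trajectory when it hits $0$ or $m$.

**A random kernel** Each state has an independent, uniformly random good action in $[K]$. All steps are $\pm1$. The good action has drift $-\epsilon$, and the others have drift $5\epsilon$. We bound the success probability averaged over this prior, and may therefore take the learner to be deterministic.

The posterior is a product over states. Its factor at $x$ depends only on the actions and outcomes at $x$. Call $x$ *exposed* once this factor has given mass at least $2/3$ to a single action. Let $S_t$ be the set of exposed states. It starts empty and gains at most one element per step.

At an unexposed state, every action has conditional drift at least $-\frac23\epsilon+\frac53\epsilon=\epsilon$. At an exposed state, the conditional drift is at least $-\epsilon$. Put $\rho_S(x)=\rho$ for $x\in S$ and $\rho_S(x)=1/\rho$ otherwise. Then
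$$\mathbb P[\text{down}\mid\mathcal F_t]\le\rho_{S_t}(X_t)\,\mathbb P[\text{up}\mid\mathcal F_t]. \tag{5}$$

**Few states are exposed early** Let $S^*$ be the set of states that become exposed within the first $T$ steps taken from them. We claim that for every finite set $A$,
$$\mathbb P[A\subseteq S^*]\le\delta^{|A|}. \tag{6}$$

First consider one state in isolation, and a strategy that exposes it within $T$ steps with probability $d$. Stop at exposure or after $T$ steps, and guess the posterior mode. The guess is correct with probability at least $2d/3+(1-d)/K\ge1/K+d/6$.

We bound this probability as in [18]. Let $\mathbb P_a$ be the law when $a$ is good, and let $\mathbb P_0$ be the law when all actions have drift $5\epsilon$. The relative entropy of a step of drift $5\epsilon$ with respect to a step of drift $-\epsilon$ is at most their $\chi^2$-divergence, which is $36\epsilon^2/(1-\epsilon^2)\le37\epsilon^2$. Let $N_a$ count the plays of $a$. The chain rule and Pinsker's inequality give
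$$\mathbb P_a[\text{guess }a]\le\mathbb P_0[\text{guess }a]+\sqrt{37\epsilon^2\,\mathbb E_0N_a/2}.$$
Averaging over $a$ and using $\sum_aN_a\le T$ yields $d\le6\sqrt{37\epsilon^2T/(2K)}\le\delta$.

For a history at a single state, let $\chi$ be the largest conditional probability, over all continuations of play, that the state is exposed within its first $T$ steps. Initially $\chi\le\delta$, and $\chi$ is a supermartingale under any choice of actions. The product of these values over $x\in A$ is also a supermartingale, because the posterior is a product and each step changes only one factor. On $\{A\subseteq S^*\}$ the product is eventually $1$. This proves (6).

Call a set $S$ *sparse* if $|S\cap I|\le|I|/4+k$ for every integer interval $I\subseteq[1,m]$. By (6) and $\delta\le1/16$,
$$\mathbb P[S^*\text{ is not sparse}]\le\sum_I2^{|I|}\delta^{|I|/4+k}\le m^2\delta^k\le m^2e^{-\Lambda/68}. \tag{7}$$

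Let $\zeta$ be the first time at which $X_t\in\{0,m\}$, or $T$ steps have been taken from some state, or $S_t$ is not sparse. Then $\zeta\le mT$. For $t\le\zeta$ we have $S_t\subseteq S^*$ and $|S_t\cap I|\le|I|/4+k+1$. Consequently,
$$\prod_{i\in I}\rho_{S_t}(i)=\rho^{2|S_t\cap I|-|I|}\le2K^{1/4}e^{-\epsilon|I|}. \tag{8}$$

**No state is visited often** Fix $x\in[1,m-1]$ and define
$$f_S(y)=\sum_{j=x}^{y-1}\prod_{i=x+1}^{j}\rho_S(i),$$
which is $0$ for $y\le x$. This function is nondecreasing in $S$. For $y>x$, it satisfies $f_S(y+1)-f_S(y)=\rho_S(y)\,(f_S(y)-f_S(y-1))$.

By (5), $f_{S_t}(X_t)$ is therefore a submartingale up to time $\zeta$. It gains at least $1/3$ in expectation on each step from $x$. By (8), it takes values in $[0,F]$ with $F=4K^{1/4}/\epsilon$.

After any history, the expected number of further steps from $x$ before $\zeta$ is thus at most $3F$. So the probability of $\lceil6F\rceil$ further steps from $x$ is at most $1/2$. Iterating, we obtain
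$$\mathbb P[T\text{ steps are taken from }x\text{ by time }\zeta]\le2^{-\lfloor T/\lceil6F\rceil\rfloor}\le2e^{-c_6\Lambda}, \tag{9}$$
where $c_6>0$ is an absolute constant.

**Reaching the target requires many visits** Define
$$\psi_S(y)=\sum_{j=y}^{n-1}\rho^{-j-2|S\cap[j+1,n-1]|},$$
which is $0$ for $y\ge n$. This function is nonincreasing in $S$. Its term with index $j$ is $\rho_S(j)$ times its term with index $j-1$.

By (5), $\psi_{S_t}(X_t)$ does not increase in expectation, except on steps from $n$, where it gains at most $\rho^{-(n-1)}$. It starts at $0$, and there are at most $T$ steps from $n$ before $\zeta$. Hence $\mathbb E\,\psi_{S_\zeta}(X_\zeta)\le T\rho^{-(n-1)}$.

On the other hand, keeping only the term $j=0$ and applying (8) to $I=[1,n-1]$ gives
$$\psi_{S_\zeta}(0)\ge\rho^{-(n-1)}\,\frac{e^{\epsilon(n-1)}}{2K^{1/4}} .$$
By Markov's inequality and the choice of $n$,
$$\mathbb P[X_\zeta=0]\le2K^{1/4}Te^{-\epsilon(n-1)}\le1/8. \tag{10}$$

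**Conclusion** If the learner succeeds, then $X_\zeta=0$, or $S^*$ is not sparse, or $T$ steps have been taken from some state by time $\zeta$. By (7), (9) and (10), the average success probability is at most
$$1/8+m^2e^{-\Lambda/68}+2me^{-c_6\Lambda}.$$
Recall that $m=h+O(\Lambda^2)$ and that $\Lambda$ is large. For a small absolute constant $c>0$, this bound is less than $1/2$ whenever $h\le e^{c\Lambda}$. For such $h$, every learner succeeds with probability less than $1/2$ under some kernel in $\mathcal Q(K,\epsilon)$. ∎
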